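# What the Manifold Density Function Cannot See: Three-Manifolds with Identical Distance Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregated manifold density function of Holmgren, Quist, Schupbach, Fasy and Rieck is computed from the distribution of pairwise geodesic distances. On a surface, this distribution determines the Euler characteristic. We show that nothing comparable holds in dimension three, even if one uses all radii and replaces pairs by $k$-tuples. For every $k$, any finitely many closed orientable three-manifolds carry smooth metrics with the same volume and exactly the same law for the distance matrix of $k$ uniform points. The same holds for non-orientable three-manifolds. The result is sharp, because sixteen points detect orientability. We also construct hypersurfaces of $\mathbb R^{n+1}$, $n\ge5$, with any finitely presented fundamental group, whose geodesic and Euclidean $(n+1)$-point statistics are those of an embedded sphere.

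**Keywords** manifold learning, intrinsic validation, distance distributions, curvature measures, Dehn surgery

## 1 Introduction

An intrinsic validation method judges the output of a manifold learning algorithm from its distance matrix alone. Holmgren et al. [10] propose such a method, modeled on Ripley's $K$-function. They count the pairs of sample points within distance $r$, correct for curvature, and compare the result with the volume of a Euclidean ball. On a surface, the Gauss–Bonnet theorem makes the correction topological, so the counts also reveal the Euler characteristic. Percus and Martin [18] found the same effect for nearest-neighbor distances. In higher dimensions, [10] uses a Laplacian eigenvalue instead. Could a better use of the counts recover topology there as well? Would it help to use large radii, or to count triples and quadruples?

All such counts are governed by the law of the distance matrix of $k$ random points. Gromov's reconstruction theorem [8] says that these laws, for all $k$ together, determine the space. In practice $k$ is fixed, as in subsampled persistent homology [4] and the metric invariants of Bleher et al. [3].

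For $k=2$, Boutin and Kemper [5] prove that generic finite Euclidean configurations are determined, and they exhibit exceptions. The work closest to ours is that of Mémoli and Needham [16]. They show that the distance distribution recognizes round spheres under curvature hypotheses. Adapting an example of Mallows and Clark [15], they also construct non-congruent curves and surfaces with the same distribution of Euclidean distances. Those examples differ in shape but have the same topology. We know of no earlier pair of non-homeomorphic closed Riemannian manifolds with the same distance distribution.

**Contributions** We determine exactly how much topology a statistic of bounded order can recover in dimensions two and three. The main results are the following.

1. For every $k$, any finitely many closed three-manifolds, all orientable or all non-orientable, carry smooth metrics with the same volume and the same $k$-point law (Theorem 12). In particular, their pair counts have the same expectation at every radius and every sample size.
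2. The $4(n+1)$-point law of a closed $n$-manifold determines whether it is orientable (Theorem 8). Twelve points therefore determine the topology of a surface, while orientability is the only topological property of a three-manifold that a fixed number of points determines.
3. The failure persists for smooth Euclidean hypersurfaces, the class used in [10] in high dimensions, even if Euclidean distances are observed too (Theorem 14).

The construction borrows two ideas. Hiding a sum of $k+1$ variables from every $k$ of them is the parity device of Cai, Fürer and Immerman [6], also familiar from reconstruction problems under group actions [1]. Computing a logical AND with nested commutators is the device of Barrington [2]. In topology it underlies Brunnian links and the associated surgeries [9, 14]. We use the commutators to perform a prescribed surgery at exactly one of many symmetric sites, and we use long necks to keep shortest paths from noticing.

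## 2 Background

We first collect the definitions and the two results from low-dimensional topology that we need.

### 2.1 Tools From Topology and Geometry

All manifolds and metrics are smooth. *Closed* means compact, connected and without boundary. We write $d$ for geodesic distance and $\mathrm{Sc}$ for scalar curvature.

A *Dehn surgery* on a three-manifold removes finitely many disjoint solid tori and glues them back by diffeomorphisms of their boundaries. The cores of the solid tori form the *link* of the surgery.

**Theorem 1 (Lickorish, Wallace [12, 13, 20]).** *Every closed orientable three-manifold is obtained from $S^3$ by Dehn surgery. Every closed non-orientable three-manifold is obtained by Dehn surgery from the non-orientable $S^2$-bundle over $S^1$.*

Surgeries are reversible. Two successive surgeries can be done at once, after isotoping the second link off the first solid tori. Hence any two closed three-manifolds of the same orientability are related by a Dehn surgery.

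The *mapping class group* of a compact oriented surface with boundary consists of the diffeomorphisms that are the identity near the boundary, up to isotopy through such maps.

**Theorem 2 (Perfectness [19], [11, Section 5]).** *For the surface of genus three with one boundary component, every element of the mapping class group is a product of commutators.*

### 2.2 Distance Statistics

Let $X$ be a closed Riemannian $n$-manifold, and let $x_1,x_2,\dots$ be independent uniform points of $X$. The *$k$-point law* $\mu_k(X)$ is the law of the matrix $(d(x_i,x_l))_{i,l\le k}$. It is also called the $k$th curvature measure. It determines the laws of smaller order, and its support is the set of all distance matrices of $k$-tuples in $X$. The law $\mu_2(X)$ is equivalent to the function
$$K_X(r)=\mathbb P[d(x_1,x_2)<r]=\frac1{\operatorname{Vol}(X)^2}\int_X\operatorname{Vol}B(p,r)\,dp,\qquad r\ge0 .$$

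Our examples agree in a stronger sense than equality of $\mu_k$.

**Definition 3 (Matched Manifolds).** Closed Riemannian $n$-manifolds $X$ and $X'$ are *$k$-matched* if there is a volume-preserving Borel bijection $\Phi\colon X^k\to X'^k$ that preserves the distance matrix of every tuple and the scalar curvature at each of its points.

If $X$ and $X'$ are $k$-matched, then $\operatorname{Vol}X=\operatorname{Vol}X'$ and $\mu_k(X)=\mu_k(X')$.

### 2.3 Validation Statistics

A *statistic of order $q$* on a sample of size $N$ is an average
$$N^{-q}\sum_{i_1,\dots,i_q=1}^N f(x_{i_1},\dots,x_{i_q}),$$
where $f$ is a bounded Borel function of the distance matrix and the scalar curvatures of its arguments. The aggregated estimator of [10] is the statistic of order two
$$\widehat K(r)=\frac1{N^2}\sum_{i,l=1}^N\Big(1-\frac{\mathrm{Sc}(x_i)\,r^2}{6(n+2)}\Big)^{-1}\mathbf 1[d(x_i,x_l)<r].$$
Here $0\le r\le R$, with $R$ small enough that the weights are bounded. Its *error* $e$ is the $L^2[0,R]$ distance from $\widehat K$ to the manifold density function $\omega_nr^n/\operatorname{Vol}X$, where $\omega_n$ is the volume of the Euclidean unit ball. The aggregated manifold score is an affine function of $e$. In the intrinsic versions of the estimator, the weights are replaced by a single fitted factor.

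## 3 Manifolds With Identical Statistics

We begin with a general way to produce matched manifolds. We then show what topology matched manifolds must share, and prove that in dimension three they need share nothing else.

### 3.1 Templates

Fix integers $k,m,n\ge2$. Let
$$T=(\mathbb Z/m)^{k+1},\qquad \sigma(t)=t_0+\dots+t_k,\qquad \Gamma=\ker\sigma\cong(\mathbb Z/m)^k .$$
We call the indices $0,\dots,k$ *types*. Any $k$ coordinates of an element of $\Gamma$ can be prescribed freely.

**Definition 4 (Template).** A *template* consists of the following data:

- a compact $n$-manifold $\Omega$ with a smooth action of $\Gamma$;
- connected components $S_i$ of $\partial\Omega$, indexed by $i\in I$, such that every component of $\partial\Omega$ equals $\gamma S_i$ for exactly one pair $(\gamma,i)\in\Gamma\times I$;
- for each $i$, a type $j(i)$ and compact $n$-manifolds $U_i(a)$, $a\in\mathbb Z/m$, each with boundary $S_i$.

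For $t\in T$, form $X_t$ by gluing to each component $\gamma S_i$, via the map $\gamma$, a copy of
$$U_i\big((t+\gamma)_{j(i)}\big).$$
This copy is a *filling of type $j(i)$*. We require every $X_t$ to be connected.

**Definition 5 (Shielded Metric).** A *shielded metric* on a template is a $\Gamma$-invariant metric on $\Omega$ together with metrics on the $U_i(a)$ that extend it smoothly, subject to two conditions for each $i$:

1. The manifolds $U_i(a)$ have a common closed collar of $S_i$, on which the metric does not depend on $a$.
2. Every path crossing this collar has length at least $\operatorname{diam}S_i$, the diameter of $S_i$ in its induced Riemannian metric.

Fix a shielded metric, so that each $X_t$ is a closed Riemannian manifold. Let $Z_j\subset X_t$ be the union of the interiors of the fillings of type $j$. If $t$ and $t'$ differ only in coordinate $j$, then $X_t\setminus Z_j$ and $X_{t'}\setminus Z_j$ are built from the same pieces, and we identify them.

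**Lemma 6 (Shielding).** *Suppose that $t$ and $t'$ differ only in coordinate $j$. Then any two points outside $Z_j$ have the same distance in $X_t$ as in $X_{t'}$.*

*Proof.* Take a shortest path between the two points in $X_t$. Suppose that it enters a filling of type $j$, with boundary $S$, and goes beyond the collar. Then it has a subarc with both ends on $S$ that crosses the collar twice. This subarc has length at least $2\operatorname{diam}S>0$. Since $S$ is connected, its ends can be joined within $S$ by a path of length at most $\operatorname{diam}S$, a contradiction.

So the path meets the fillings of type $j$ only in their collars, and it is also a path of the same length in $X_{t'}$. This gives one inequality between the distances. Exchanging $t$ and $t'$ gives the other. ∎

**Theorem 7 (Matching).** *For a template with a shielded metric, $X_t$ and $X_{t'}$ are $k$-matched for all $t,t'\in T$.*

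*Proof.* Let $\delta\in\Gamma$. The filling of $X_t$ at $\gamma S_i$ and the filling of $X_{t-\delta}$ at $(\gamma+\delta)S_i$ are copies of the same manifold, because $t+\gamma=(t-\delta)+(\gamma+\delta)$. Hence the action of $\delta$ on $\Omega$ extends to an isometry
$$\delta\colon X_t\to X_{t-\delta}$$
that preserves the types of the fillings.

There are $k+1$ types, so every $k$-tuple avoids some $Z_j$. Let $Y_j(t)\subset X_t^k$ be the set of tuples for which $j$ is the least such type. The Borel sets $Y_0(t),\dots,Y_k(t)$ partition $X_t^k$.

Fix $j$, and let $\delta\in\Gamma$ be the element with $\delta_l=t_l-t'_l$ for all $l\ne j$. Then $t-\delta$ and $t'$ differ only in coordinate $j$. Define $\Phi$ on $Y_j(t)$ by applying to each entry of a tuple the composition
$$X_t\setminus Z_j\xrightarrow{\ \delta\ }X_{t-\delta}\setminus Z_j=X_{t'}\setminus Z_j .$$
This composition preserves the metric tensor and the types. It therefore maps $Y_j(t)$ bijectively onto $Y_j(t')$ and preserves volume and scalar curvature. By Lemma 6 it preserves distances. The maps for $j=0,\dots,k$ together form the required bijection. ∎

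### 3.2 Orientability and Surfaces

One topological property is always visible to a bounded number of points.

**Theorem 8 (Orientability Is Detected).** *Let $X$ and $X'$ be closed Riemannian $n$-manifolds with $\mu_{4(n+1)}(X)=\mu_{4(n+1)}(X')$. If $X$ is non-orientable, then so is $X'$.*

*Proof.* We first read orientation from distances. Let $E=d^2/2$, and suppose that $y$ is not a cut point of $x$. Write $y=\exp_xv$ along the shortest geodesic. Then $E$ is smooth near $(x,y)$ and $\nabla_xE=-\exp_x^{-1}y$. Consequently
$$-D_xD_yE(u,w)=\big\langle u,\,(d\exp_x)_v^{-1}w\big\rangle .\tag{1}$$
The maps $(d\exp_x)_{sv}$, $0\le s\le1$, form a continuous family of isomorphisms that starts at the identity. So the matrix of (1) in bases of the two tangent spaces is invertible. Its determinant is positive exactly when the two bases define the same orientation along the geodesic.

Now take a shortest orientation-reversing loop in $X$. It exists by the Arzelà–Ascoli theorem and has length $L>0$. By a standard argument, the distance between two of its points is the length of the shorter arc between them. Indeed, a shorter connection would split the loop into two shorter loops, one of which reverses orientation. Choose equally spaced points $p_i$, $i\in\mathbb Z/4$, on the loop. They satisfy
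$$d(p_i,p_{i+1})=L/4,\qquad d(p_i,p_{i+2})=L/2.\tag{2}$$
These equalities alone imply that $p_{i+1}$ is an interior point of a shortest geodesic starting at $p_i$. Thus it is not a cut point of $p_i$.

Choose an orthonormal basis $e_{i,1},\dots,e_{i,n}$ at each $p_i$, and let $B_i$ be the matrix of (1) at $(p_i,p_{i+1})$ in these bases. Since the loop reverses orientation,
$$\textstyle\prod_i\det B_i<0 .\tag{3}$$

For small $\varepsilon>0$, consider the $4(n+1)$ points $p_i$ and $\exp_{p_i}(\varepsilon e_{i,a})$. The two laws have the same support, so some tuple in $X'$ has the same distance matrix. Its points can be written as $q_i^\varepsilon$ and $\exp_{q_i^\varepsilon}(\varepsilon f_{i,a}^\varepsilon)$, with unit vectors $f^\varepsilon_{i,a}$. Along a sequence $\varepsilon\to0$, we have $q_i^\varepsilon\to q_i$ and $f^\varepsilon_{i,a}\to f_{i,a}$. The points $q_i$ satisfy (2), so $q_{i+1}$ is not a cut point of $q_i$.

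The entry $(a,b)$ of $-B_i$ is the limit of the mixed second difference
$$\varepsilon^{-2}\big[E(x',y')-E(x',y)-E(x,y')+E(x,y)\big],$$
where $x=p_i$, $y=p_{i+1}$, $x'=\exp_x(\varepsilon e_{i,a})$ and $y'=\exp_y(\varepsilon e_{i+1,b})$. The corresponding differences in $X'$ have the same values. As $E$ is smooth near $(q_i,q_{i+1})$, they converge to $D_xD_yE(f_{i,a},f_{i+1,b})$.

Thus $B_i$ is also the matrix of (1) on the vectors $f_{i,a}$ and $f_{i+1,b}$. These vectors form bases, because $B_i$ is invertible. By (3), the loop of shortest geodesics through $q_0,q_1,q_2,q_3$ reverses orientation. ∎

**Corollary 9 (Surfaces).** *Closed Riemannian surfaces with the same twelve-point law are diffeomorphic. For orientable surfaces, the two-point law suffices.*

*Proof.* We use the Gauss–Bonnet argument of [10]. A small disc has area $\pi r^2(1-\mathrm{Sc}(p)r^2/24+O(r^4))$, uniformly in its center $p$ [7]. Let $A$ be the area of $X$. Since $\int_X\mathrm{Sc}=4\pi\chi(X)$,
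$$K_X(r)=\frac{\pi r^2}{A}\Big(1-\frac{\pi\chi(X)}{6A}\,r^2+O(r^4)\Big).$$
So $\mu_2(X)$ determines $A$ and $\chi(X)$. By Theorem 8, $\mu_{12}(X)$ also determines orientability. The classification of surfaces finishes the proof. ∎

### 3.3 Three-Manifolds

To use Theorem 7, we need a change of topology that occurs only when all $k+1$ types cooperate. We first arrange this in a group, by the commutator construction of [2].

**Lemma 10 (Commutator Words).** *Let $G$ be a group in which every element is a product of commutators. Let $\varphi\in G$ and $k\ge0$. There are $g_1,\dots,g_\ell\in G$, each assigned a type in $\{0,\dots,k\}$, with the following property. For $J\subseteq\{0,\dots,k\}$, the ordered product of the letters whose type lies in $J$ equals $\varphi$ if $J=\{0,\dots,k\}$, and equals $1$ otherwise.*

*Proof.* For $k=0$, take the single letter $\varphi$. For $k\ge1$, write $\varphi=\prod_s a_sb_sa_s^{-1}b_s^{-1}$. By induction, choose a word $w_s$ for $a_s$ with types $0,\dots,k-1$. Let $w_s^{-1}$ be the reversed word with inverted letters, each keeping its type. Give the letters $b_s^{\pm1}$ type $k$, and take the word
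$$\textstyle\prod_s w_s\,b_s\,w_s^{-1}\,b_s^{-1}.$$
If $J$ contains all types, its value is $\varphi$. If $k\notin J$, then $w_s$ cancels against $w_s^{-1}$. If $J$ omits a smaller type, then $w_s$ and $w_s^{-1}$ have value $1$, and again each factor is trivial. ∎

**Lemma 11 (A Surgery With $k+1$ Switches).** *Let $V$ be a solid torus, and let $V'$ be obtained by Dehn surgery on its core. There are disjoint compact three-dimensional submanifolds $P_1,\dots,P_\ell\subset\operatorname{int}V$, each with connected boundary and an assigned type, and compact manifolds $P'_\nu$ with $\partial P_\nu'=\partial P_\nu$, with the following property. Given $J\subseteq\{0,\dots,k\}$, replace $P_\nu$ by $P'_\nu$ for every $\nu$ whose type lies in $J$. The result is diffeomorphic, relative to $\partial V$, to $V'$ if $J=\{0,\dots,k\}$, and to $V$ otherwise.*

*Proof.* The surgery cuts $V$ along the boundary of a smaller concentric solid torus and reglues by a diffeomorphism $\varphi$. After composing with a reflection of the smaller solid torus if necessary, we may assume that $\varphi$ preserves orientation. After an isotopy, it is the identity on a disc.

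Inside a small ball that meets the torus only in the interior of this disc, add two handles to the torus and delete a small open disc. We obtain a two-sided surface $\Sigma\subset\operatorname{int}V$ of genus three with one boundary component. Extend $\varphi$ to $\Sigma$ by the identity. Cutting and regluing has no effect away from the support of $\varphi$, so regluing along $\Sigma$ by $\varphi$ still produces $V'$.

By Theorem 2, Lemma 10 applies to the mapping class of $\varphi$. Represent its letters $g_\nu$ by diffeomorphisms that are the identity near $\partial\Sigma$. Thicken $\Sigma$ to $\Sigma\times[0,\ell+1]\subset\operatorname{int}V$, and put
$$P_\nu=\Sigma\times[\nu-\tfrac13,\nu+\tfrac13],$$
with corners rounded. Its boundary is the double of $\Sigma$, which is connected. Give $P_\nu$ the type of $g_\nu$. Let $P'_\nu$ be $P_\nu$ cut along $\Sigma\times\{\nu\}$, with the upper side glued back to the lower side by $g_\nu$. This leaves a neighborhood of $\partial P_\nu$ unchanged.

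Regluing along several parallel copies of $\Sigma$ is the same as regluing once by the composition of the maps. Moreover, isotopic maps give diffeomorphic results. Both identifications are the identity outside the thickening of $\Sigma$. By Lemma 10, the composition is isotopic to $\varphi$ if $J$ contains all types, and to the identity otherwise. ∎

We can now prove the main result.

**Theorem 12 (Three-Manifolds).** *Let $k\ge2$, and let $M_0,\dots,M_{m-1}$ be closed three-manifolds.*

1. *If they are all orientable or all non-orientable, then they carry smooth Riemannian metrics for which any two of them are $k$-matched.*
2. *Conversely, if $k\ge16$ and they carry metrics with the same $k$-point law, then they are all orientable or all non-orientable.*

*Proof.* Part 2 is Theorem 8 with $n=3$. For part 1, assume $m\ge2$ and index the manifolds by $c\in\mathbb Z/m$. We construct a template with $X_t\cong M_{\sigma(t)}$.

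*A symmetric manifold.* Let $B$ be the connected sum of $M_0$ with $k$ copies of $S^1\times S^2$. Then $\pi_1(B)$ is the free product of $\pi_1(M_0)$ and a free group of rank $k$. Map it onto $\Gamma$ by a homomorphism that is trivial on $\pi_1(M_0)$, and let $\pi\colon H\to B$ be the corresponding regular cover. Then $H$ is closed, and $\Gamma$ acts freely on it. If $M_0$ is orientable, so is $H$. If $M_0$ is non-orientable, so is $H$, since it contains a punctured copy of $M_0$.

*Disjoint surgeries.* By Theorem 1, for each $c$ there is a Dehn surgery on a link $L_c\subset H$ that produces $M_c$. A generic map from a compact one-manifold to a three-manifold is an embedding. Hence a small perturbation of $\pi\colon\bigsqcup_cL_c\to B$ is an embedding. Lifting the perturbation moves each $L_c$ by an isotopy, which does not change the result of its surgery. We may therefore assume that the links $\gamma L_c$, for $\gamma\in\Gamma$ and $c\in\mathbb Z/m$, are pairwise disjoint. Choose tubular neighborhoods of the components of the $L_c$ so thin that all their translates are pairwise disjoint.

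*The template.* Apply Lemma 11 in each of these neighborhoods, with the surgery prescribed there. Let $P_i$, $i\in I$, be all the resulting pieces. Each has a type $j(i)$ and a replacement $P'_i$, and lies in the neighborhood of one link $L_{c(i)}$. Put $b^c=(c,0,\dots,0)\in T$, and define
$$\Omega=H\setminus\bigcup_{\gamma,i}\operatorname{int}\gamma P_i,\qquad S_i=\partial P_i,\qquad 
U_i(a)=\begin{cases}P_i'&\text{if }a=b^{c(i)}_{j(i)},\\ P_i&\text{otherwise.}\end{cases}$$

*The topology of $X_t$.* Near the link $\gamma L_c$, the pieces replaced in $X_t$ are exactly those whose type lies in
$$J(\gamma,c)=\{j:(t+\gamma)_j=b^c_j\}.$$
This set contains all types if and only if $t+\gamma=b^c$. That equation has exactly one solution in $\Gamma\times\mathbb Z/m$, namely $c=\sigma(t)$ and $\gamma=b^c-t$. By Lemma 11, $X_t$ is obtained from $H$ by performing the surgery on this one translate of $L_{\sigma(t)}$ and no other. Hence $X_t\cong M_{\sigma(t)}$.

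*The metric.* Choose a metric on each $S_i$. Choose a metric on $\Omega/\Gamma$ that is a product near the boundary, with these boundary metrics, and lift it to $\Omega$. On each $U_i(a)$, choose a metric with a product collar $S_i\times[0,\operatorname{diam}S_i]$. This is a shielded metric. By Theorem 7, the manifolds $X_{b^c}\cong M_c$ are pairwise $k$-matched. ∎

For example, $S^3$, the three-torus, the Poincaré homology sphere and any chosen closed orientable hyperbolic three-manifold carry metrics with one and the same function $K_X$ on $[0,\infty)$.

### 3.4 Hypersurfaces in Higher Dimensions

Squared distances and scalar curvatures add under Riemannian products. So if $X$ and $X'$ are $k$-matched, then so are $X\times S^{n-3}$ and $X'\times S^{n-3}$ for $n\ge4$. Theorem 12 thus gives $k$-matched manifolds with different fundamental groups for every $k$ and every $n\ge3$.

The high-dimensional results of [10] concern hypersurfaces, and these need a separate construction. Let $n\ge3$, let $F\subset\mathbb R^n$ be a closed embedded hypersurface, and let $F^\circ$ be $F$ with an open disc removed. The *spin* of $F$ is the closed $n$-manifold
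$$\operatorname{Spin}F=(F^\circ\times S^1)\cup(S^{n-2}\times D^2).$$
By van Kampen's theorem, its fundamental group is $\pi_1(F^\circ)$. For $n\ge4$ this equals $\pi_1(F)$.

**Lemma 13 (An Embedded Switch).** *For every $k$, there are closed embedded hypersurfaces $N_J\subset\mathbb R^{n+1}$, indexed by $J\subseteq\{0,\dots,k\}$, with the following properties.*

1. *For $J=\{0,\dots,k\}$, the hypersurface $N_J$ is diffeomorphic to $\operatorname{Spin}F$. It contains disjoint compact $n$-dimensional pieces $P_0,\dots,P_k$ with connected boundaries.*
2. *Every other $N_J$ is obtained from it by replacing $P_j$, for each $j\notin J$, by a piece $P_j'$. The piece $P'_j$ is independent of $J$ and agrees with $P_j$ near the boundary.*
3. *Every other $N_J$ is diffeomorphic to $S^n$.*

*All the $N_J$ agree with a round sphere outside a thin neighborhood of a great circle.*

*Proof.* A thin neighborhood in $\mathbb R^{n+1}$ of a great circle of the round sphere has coordinates $(z,\theta)\in\mathbb R^n\times S^1$ in which the sphere is $\{z_n=0\}$. Given a smooth compactly supported function $h\ge0$, replace this part of the sphere by $\{z_n=h(z,\theta)\}$, and call the result $N(h)$.

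Call $h$ *regular* if the differential of $z_n-h$ does not vanish on its zero set. Then $N(h)$ is a compact embedded hypersurface. A smooth path of regular functions with a common compact support gives an isotopy of hypersurfaces. Regularity holds automatically at points where $h=0$, since $h\ge0$ forces $dh=0$ there.

*Two profiles.* Place $F$ in $\{z_n>0\}$. Join the compact domain that it bounds to the half-space $\{z_n\le0\}$ by a thin solid tube. This gives a smooth domain $A\supset\{z_n\le0\}$ with $\partial A\cong\mathbb R^{n-1}\#F$.

We claim that $A$ has a defining function $f$, negative inside and with $df\neq0$ on $\partial A$, such that $f\le z_n$ everywhere and $f=z_n$ outside a compact set. These conditions are convex, so by a partition of unity it suffices to meet them locally.

- Outside $A$, and outside a large compact set, use $z_n$.
- Near an interior point of $A$, use a sufficiently negative constant.
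- Near a point of $\partial A$ with $z_n>0$, any local defining function works on a small enough neighborhood.
- Near a point of $\partial A$ with $z_n=0$, the boundary is a graph $z_n=u(z_1,\dots,z_{n-1})$ with $u\ge0$. Use $z_n-u$.

Put $a=z_n-f\ge0$. Next choose a smooth compactly supported $b\ge0$ on $\mathbb R^n$ with
$$b>a\ \text{ on }\operatorname{supp}a,\qquad \partial b/\partial z_n<1\ \text{ everywhere}.$$
A bump function of height greater than $\max a$, dilated sufficiently, will do.

*The hypersurfaces.* Choose disjoint closed arcs $I_0,\dots,I_k\subset S^1$. Set $h_J(\cdot,\theta)=a$ except on the arcs $I_j$ with $j\notin J$. On three consecutive subarcs in the interior of each such $I_j$, let $h_J(\cdot,\theta)$ run through the straight segments
$$a\longrightarrow0\longrightarrow b\longrightarrow a .$$
Each segment is traversed with positive speed in the interior of its subarc, and with all derivatives vanishing at the ends. The parametrizations do not depend on $J$.

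The function $h_J$ is regular. Where $h_J(\cdot,\theta)=a$, this follows from the choice of $f$. On the middle segment, $\partial_{z_n}(z_n-h_J)>0$. In the interior of the first and third segments, either $\partial_\theta h_J<0$ or $h_J=0$. Put $N_J=N(h_J)$.

Let $Q$ be a closed ball about the origin that contains $\operatorname{supp}b$ in its interior. Then $\partial A\cap Q\cong F^\circ$, and so $N(a)\cong\operatorname{Spin}F$. Let $P_j=(\partial A\cap Q)\times I_j$, with corners rounded. Its boundary is the double of $F^\circ$, which is connected. This proves 1 and 2.

*Untwisting.* Suppose that $J$ omits a type. Then $S^1$ is divided into *rising* arcs, on which $h_J$ runs through the segment from $0$ to $b$, and the *falling* arcs between them. On a falling arc, $h_J$ goes from $b$ through $a$ to $0$, and $\partial_\theta h_J\le0$.

Define $\tilde h$ to be $h_J$ on the rising arcs and $\beta(\theta)b(z)$ on each falling arc. Here $\beta$ decreases from $1$ to $0$, with $\beta'<0$ in the interior and all derivatives vanishing at the ends. For $0<s\le1$, the function $h_s=(1-s)h_J+s\tilde h$ is regular. On the closed rising arcs, $\partial_{z_n}(z_n-h_s)>0$. In the interior of a falling arc, $\partial_\theta h_s<0$ where $b>0$, and $h_s=0$ where $b=0$.

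Finally, $s\tilde h$ is regular for $0\le s\le1$, because $\partial_{z_n}(s\tilde h)<1$. So $N_J$ is isotopic to the round sphere $N(0)$, which proves 3. ∎

**Theorem 14 (Hypersurfaces).** *Let $n\ge3$, and let $F\subset\mathbb R^n$ be a closed embedded hypersurface. There are $(n+1)$-matched closed embedded hypersurfaces $X,X'\subset\mathbb R^{n+1}$, with their induced metrics, such that $X\cong\operatorname{Spin}F$ and $X'\cong S^n$. The matching also preserves Euclidean distances.*

*In particular, $X$ need not be simply connected. For $n\ge5$, its fundamental group can be any finitely presented group.*

*Proof.* Take $m=2$ and $k=n+1$. Let $\gamma\in\Gamma$ act on $\mathbb R^{n+1}$ by multiplying the $l$th coordinate by $(-1)^{\gamma_l}$, for $1\le l\le n+1$. This action permutes the open orthants freely.

Shrink the family of Lemma 13 and place it in the open positive orthant, just outside the unit sphere. Join its common round part to the unit sphere by a thin tube. Keep the tube inside that orthant and away from the modified neighborhood of the great circle. Reflect this arrangement into every orthant.

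For $t\in T$, let $X_t$ be the hypersurface that uses, in the orthant of $\gamma$, the reflected copy $\gamma N_J$ with
$$J=\{j:(t+\gamma)_j=0\}.$$
These are the manifolds of a template with $I=\{0,\dots,k\}$, $j(i)=i$, $U_i(0)=P_i$ and $U_i(1)=P'_i$. Each $X_t$ is the connected sum of the unit sphere with the copies $\gamma N_J$. The set $J$ contains all types only for $\gamma=-t$, and $-t\in\Gamma$ only if $\sigma(t)=0$. By Lemma 13, $X_t\cong\operatorname{Spin}F$ if $\sigma(t)=0$, and $X_t\cong S^n$ if $\sigma(t)=1$.

It remains to make the induced metric shielded. Let $S_i\times[0,1]$ be a common collar of $P_i$ and $P'_i$, with collar coordinate $s$. Replace it by the normal graph of
$$u(s)=\eta\,\psi(s)\sin(s/\eta^2),$$
where $\psi$ is a cutoff supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Make the reflected change in every orthant. For small $\eta>0$, the finitely many $X_t$ remain embedded and keep their diffeomorphism types, and $S_i$ is unchanged.

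Signed distance to the original hypersurface is $1$-Lipschitz and equals $u$ on the graph. Hence a path crossing the new collar has length at least the total variation of $u$. This tends to infinity as $\eta\to0$, so the metric is shielded for small $\eta$.

Theorem 7 now gives the matching. It moves each tuple by a single orthogonal map $\delta\in\Gamma$, so it preserves Euclidean distances.

For the last assertions, $F=S^1\times S^{n-2}$ gives an infinite fundamental group. If $n\ge5$, a finite two-complex with any given finitely presented fundamental group embeds in $\mathbb R^n$. Since its codimension is at least three, the boundary $F$ of a smooth regular neighborhood is connected and has the same fundamental group. ∎

## 4 Consequences for Validation

We now translate these results into limits on intrinsic validation.

### 4.1 Estimators

Because matching is exact, a larger sample does not separate the statistics of matched manifolds.

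**Corollary 15 (Equal Moments and Limits).** *Let $X$ and $X'$ be $k$-matched. For every sample size, a product of statistics whose orders sum to at most $k$ has the same expectation on $X$ and on $X'$. As the sample size grows, every statistic of order at most $k$ converges almost surely to the same limit on both.*

*Proof.* A product of statistics is a statistic whose order is the sum of their orders. Each of its terms is a function of the distances and scalar curvatures of at most $k$ independent uniform points. By Definition 3, each term has the same expectation on $X$ and on $X'$. By the strong law for $V$-statistics with bounded kernels, a statistic of order $q\le k$ converges almost surely to $\mathbb Ef(x_1,\dots,x_q)$, which is again the same. ∎

The squared error $e^2$ of Section 2.3 is a statistic of order four. Its kernel is the same on matched manifolds, since their volumes agree. So for $k\ge4$, the estimator $\widehat K$ has the same mean, the same covariance function and the same mean squared error on all the manifolds of Theorem 12, at every sample size. Increasing $k$ matches any prescribed number of higher moments. The statements for $k=4$ also apply to the hypersurfaces of Theorem 14.

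We do not claim that the first Laplacian eigenvalues agree. However, an eigenvalue fitted from pair counts, as proposed in [10], is fitted to the same limiting function on both manifolds.

### 4.2 Topological Invariants

The next statement allows arbitrary processing of the limiting statistics, at all radii.

**Corollary 16 (No Analog of Gauss–Bonnet).** *Let $\tau$ be a diffeomorphism invariant of closed three-manifolds. The following are equivalent.*

1. *There are an integer $k$ and a function $\Psi$ such that $\tau(X)=\Psi(\operatorname{Vol}X,\mu_k(X))$ for every closed Riemannian three-manifold $X$.*
2. *The value $\tau(X)$ depends only on whether $X$ is orientable.*

*Proof.* Theorem 12 shows that 1 implies 2. Theorem 8 shows that 2 implies 1, with $k=16$. ∎

In particular, the distribution of persistence diagrams of subsamples of a fixed size [4] cannot determine the first Betti number of every closed Riemannian three-manifold. Methods whose order grows with the sample, such as homology inference from the whole point cloud [17], are not affected.

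## 5 Discussion

The link between the aggregated density function and topology found in [10] is as strong as possible for orientable surfaces, where pairs of points determine the manifold up to diffeomorphism. It disappears entirely for orientable three-manifolds, and no fixed number of points restores it. A validation method that certifies their topology must use configurations of unbounded size or assume bounds on the geometry.

Three questions remain open. First, we do not know whether fewer than sixteen points, or even two, determine the orientability of a three-manifold. Second, our metrics depend on $k$ and become more complicated as it grows. It would be useful to know the least order that determines topology under given bounds on curvature, injectivity radius and volume. Third, in dimensions four and higher we have examples but no classification. In particular, we do not know whether some fixed $\mu_k$ determines the Euler characteristic of a four-manifold.
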